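# BASINS OF ATTRACTION OF STEEPEST ASCENT IN RUGGED GAUSSIAN LANDSCAPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sizes of the steepest ascent basins for a class of Gaussian landscapes on $\{0,1\}^n$, and deduce when random restarts give a faithful picture of the local optima. The landscapes are sums of finitely many independent components, each with correlation close to $\rho^d$ at Hamming distance $d$, for a fixed $\rho\in[0,1)$. They include the House-of-Cards and AR(1) models, and Gaussian NK and $p$-spin models with $K$ or $p$ proportional to $n$.

Let $r_1,r_2$ be the correlations at distances one and two. The mean basin size is $n^{\kappa+o(1)}$, while the basin of a random point has size $n^{\kappa^*+o(1)}$. The two exponents are explicit, and they coincide if and only if $r_2=r_1^2$. If $r_2>r_1^2$, almost all of the space drains into a polynomially small fraction of the $N$ local optima, and $O(N)$ restarts miss almost all optima. If $r_2=r_1^2$, the normalized sizes have nondegenerate limit laws, none of which is a Gamma law. For $\rho>0$ these limits are taken along subsequences indexed by a phase periodic in $\ln\ln n$, and they have a Pareto tail of index $1+1/\rho$.

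**Key words.** Local search, attraction basin, random restarts, fitness landscape, NK model

**AMS subject classifications.** 68R99, 90C10, 60F99, 60G70

## 1. Introduction.

A local search algorithm splits a search space into attraction basins, one for each of the $N$ local optima. Their relative sizes $(\alpha_j)$ govern what independent restarts can find. Garnier and Kallel [6] used this observation to estimate $N$ from the repetitions observed among restarts. Their method assumes that the normalized sizes $N\alpha_j$ follow a Gamma law, and they point out that this family is chosen rather than derived. It leaves two questions open. Do the $N\alpha_j$ of an actual landscape have a nondegenerate law at all? If so, which one?

The available evidence is mostly numerical. Ferreira, Fontanari and Stadler [4] found that the logarithm of the size of a basin is roughly linear in the value of its optimum, in all the models they tested except the uncorrelated one. Ochoa et al. [11] found the same relation in NK landscapes. Franke and Krug [5] computed size distributions for several models.

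Rigorous work on NK landscapes concerns the number and the heights of the optima [2, 3, 10]. The expected number of optima of an isotropic Gaussian landscape is a one-dimensional integral, see [7, 8], so Theorem 3.1(1) below is essentially known at the level of expectations. Weinberger [13, 14] introduced AR(1) landscapes and a Markov approximation for greedy walks. White, Nolen and Savani [15] computed mean basin sizes under a Markov assumption, and Orr [12] obtained the mean length of a greedy walk in the uncorrelated case. To our knowledge, the law of the steepest ascent basins has not been determined in any of these models.

We answer both questions for Gaussian landscapes whose correlation is a finite mixture of exponentials. As in [6], there are two problems.

- Direct problem (Section 4): Given the correlation function, find the number of optima and the sizes of their basins.
- Inverse problem (Section 5): Find what restarts reveal about $N$. The answer depends on whether the correlation is exactly exponential.

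A basin is a tree with polynomially many points, whose depth is in general unbounded. We do not analyze this tree directly. We follow instead the image of the uniform measure under successive steps of the ascent. Taking an image does not increase $\ell^1$ errors, so each step can be treated separately. The other tools are the normal comparison inequality [9] and local weak convergence [1].

Section 2 defines the landscapes and Section 3 states the results. Sections 4 and 5 contain the proofs. Section 6 treats examples and discusses the limits of the analysis.

## 2. Notations and Definitions.

The search space is $E=\{0,1\}^n$, with Hamming distance $d$. The neighbors of $x$ are the points $x^j$ obtained by flipping the bit in *direction* $j$. Let $S(x)$ be the fittest neighbor of $x$ if it is fitter than $x$, and $S(x)=x$ otherwise. Steepest ascent iterates $S$, whose fixed points are the local optima $m_1,\dots,m_N$. The basin $B(m)$ is the set of points whose ascent ends at $m$. We put $\alpha(m)=|B(m)|/|E|$ and $\alpha_j=\alpha(m_j)$.

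DEFINITION 2.1. *Let $\rho\in[0,1)$. A sequence of centered Gaussian fields $f$ on $\{0,1\}^n$ is $\rho$-exponential if, for some $\delta_0>0$ and all large $n$, the inequality*
$$|\mathbb E f(x)f(y)-\rho^{d(x,y)}|\le n^{-\delta_0}$$
*holds for all pairs with $d(x,y)\le\ln n$, and fails only on a proportion of all pairs that is smaller than every power of $1/n$. Here $0^0=1$.*

DEFINITION 2.2. *A rugged Gaussian landscape is a sum $f=\sum_{k=1}^s c_kf_k$ of independent fields, where $f_k$ is $\rho_k$-exponential, $c_k>0$ and $\sum c_k^2=1$. The numbers $s,c_k,\rho_k$ do not depend on $n$. We set $r_d=\sum_kc_k^2\rho_k^d$.*

REMARKS.

1. We always have $r_2\ge r_1^2$. Equality holds exactly when all the $\rho_k$ are equal, and then $f$ is itself $\rho$-exponential.

2. Section 6.1 checks Definition 2.1 for the standard models.

## 3. Summary of the results.

Define
$$\kappa=\frac{1-r_2}{1-2r_1+r_2},\qquad \kappa^*=\frac{1+2r_1+r_2}{1-r_2},$$
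so that
$$\kappa^*-\kappa=\frac{4(r_2-r_1^2)}{(1-r_2)(1-2r_1+r_2)}.\tag{1}$$

THEOREM 3.1. *For a rugged Gaussian landscape, the following hold in probability as $n\to\infty$.*

*1. $N\sim 2^n\,\Gamma(\kappa+1)\,\kappa^{-1/2}(4\pi\ln n)^{(\kappa-1)/2}\,n^{-\kappa}$.*

*2. The basins such that $\big|\ln|B|-\kappa^*\ln n\big|\le2(\ln n)^{9/10}$ cover a proportion of $E$ that tends to 1. In particular there are $2^nn^{-\kappa^*+o(1)}$ such basins.*

The gap (1) has a simple origin. At a typical optimum, the contribution of the $k$-th component to the fitness is proportional to $c_k^2(1-\rho_k)$, since rough components make a point stand out at the lowest cost. An ascent accumulates the smooth components, and ends with contributions proportional to $c_k^2(1+\rho_k)$.

When the gap vanishes we can describe the whole law. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and define $b$ by $n\bar\Phi(b)=1$. For a $\rho$-exponential field, $\kappa=\kappa^*=(1+\rho)/(1-\rho)$. We measure fitness by the *height*
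$$H(x)=\frac{b}{\sqrt{1-\rho^2}}\big(f(x)-b\sqrt\kappa\big).$$
If $\rho>0$, we say that a sequence of values of $n$ has *phase* $\theta>0$ if $2\rho^{t_n}\ln n/(1-\rho)\to\theta$ for some integers $t_n$. Every $\theta$ occurs, and every sequence has a subsequence with a phase.

THEOREM 3.2. *Let $f$ be $\rho$-exponential. Let $n\to\infty$, along a sequence of phase $\theta$ if $\rho>0$.*

*1. The empirical law of the pairs $(H(m_j),N\alpha_j)$ converges weakly, in probability, to the law of a pair $(H,W)$ constructed in Section 4.4. This law depends only on $\rho$ and $\theta$. Moreover $W>0$ almost surely and $\mathbb EW=1$.*

*2. Let $\rho>0$. There is $A\in(0,\infty)$ such that, conditionally on $H=h$, $e^{-\rho h}W\to A$ in probability as $h\to\infty$, and*
$$\mathbb P(W>w)\sim\frac{(A/w)^{1+1/\rho}}{\Gamma(\kappa+1)}\qquad(w\to\infty).$$
*Two phases whose ratio is not an integer power of $\rho$ give different laws of $(H,W)$.*

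*3. Let $\rho=0$. For $\xi\ge0$,*
$$\mathbb Ee^{-\xi W}=\int_0^1e^{-uy(u)}du,\quad\text{where}\quad y'(u)=\frac{1-e^{-uy(u)}}{u},\quad y(0)=\xi.$$
*Moreover $\mathbb P(W\le w)\sim w$ as $w\to0$, and $\operatorname{Var}W=(e^2-3)/4$.*

The exponential relation between fitness and basin size observed in [4, 11] thus holds for the high optima of the limit law. The law of $W$ is never a Gamma law. For $\rho>0$ its tail is too heavy. For $\rho=0$ its behavior at the origin would force the exponential law, which has the wrong variance.

## 4. Direct problem.

### 4.1. Local structure of the landscape.

We write $\ell=\ln n$, $\lambda=\lfloor\ell^{1/10}\rfloor$ and $\bar\rho=\max_k\rho_k$. The positive constants $C,\delta$ do not depend on $n$ and may change from line to line. In particular, powers of $\ell$ are absorbed into $O(n^{-\delta})$.

Define $z_0$ by $n\bar\Phi(z_0)=\ell^2$. Then $2\ell-O(\ln\ell)\le b^2\le2\ell$ and $b-z_0=o(1)$. Let $\zeta$ be the maximum of $n$ independent standard normal variables. We use the following standard facts:

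- the density of $\zeta$ is at most $Cb$, and $\mathbb P(\zeta<z_0)\le e^{-\ell^2}$;
- $b(\zeta-b)$ has bounded first absolute moment, and converges in total variation to the Gumbel law, of density $g(h)=\exp(-h-e^{-h})$.

The *state* of $x$ is $U(x)=(f_1(x),\dots,f_s(x))$, so that $f=\langle c,U\rangle$. Put
$$R=\operatorname{diag}(\rho_k),\qquad\Sigma=(I-R^2)^{1/2},\qquad\tau=|\Sigma c|=\sqrt{1-r_2},\qquad\hat c=\Sigma c/\tau .$$
For $u,u'\in\mathbb R^s$ let $Z(u,u')=\Sigma^{-1}(u'-Ru)$. Let $\varphi$ be the standard Gaussian density, and let $p(u,\cdot)$ be the density of $u'$ when $Z(u,u')$ is standard Gaussian. We have
$$\langle c,u'\rangle=\langle c,Ru\rangle+\tau\langle\hat c,Z(u,u')\rangle,\qquad|u|^2+|Z(u,u')|^2=|u'|^2+|Z(u',u)|^2.\tag{2}$$
The second identity says that $\varphi(u)p(u,u')=\varphi(u')p(u',u)$.

A subtree of the cube is *generic* if its edges have distinct directions. On such a tree, the tree distance equals the Hamming distance. Two trees are *separated* if each $f_k$ has covariance at most $2n^{-\delta_0}$ in absolute value between any two points lying within distance 1 of the first and of the second tree, respectively. For any fixed radius, trees lying within that radius of $x$ and of $y$ are separated, except for a proportion of pairs $(x,y)$ smaller than every power of $1/n$.

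LEMMA 4.1. *Let $\mathcal T$ be a rooted generic tree with at most $\lambda+2$ points, or the union of two separated such trees. Let $(u_x)_{x\in\mathcal T}$ be vectors of norm at most $\ell$.*

*1. The density of $(U(x))_{x\in\mathcal T}$ at $(u_x)$ is*
$$(1+O(n^{-\delta}))\prod_{x\text{ root}}\varphi(u_x)\prod_{x\text{ parent of }y}p(u_x,u_y).$$

*2. Let $z_x\in[z_0,\infty]$, and assume $|Z(u_x,u_y)|\le2b/(1+\bar\rho)$ for both orientations of each edge. Conditionally on $U(x)=u_x$ for $x\in\mathcal T$, the event*
$$f(y)\le\langle c,Ru_x\rangle+\tau z_x\quad\text{for all }x\in\mathcal T\text{ and all neighbors }y\notin\mathcal T\text{ of }x$$
*has probability $\prod_x\Phi(z_x)^n+O(n^{-\delta})$.*

*3. If $\mathcal T$ is one point and $z_x\le z_0$, this event has conditional probability at most $2e^{-\ell^2/2}$.*

*Proof.* The product in the first point is the density of a Gaussian Markov field, with covariance $R^{d(x,y)}$ within each tree. Its precision matrix has dimension $O(\lambda)$ and entries $O(\lambda)$. The true covariance differs from this one by $O(n^{-\delta})$ in each entry. The same is therefore true of the inverses, and the determinants have ratio $1+O(n^{-\delta})$. This gives the first point.

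It also gives the following fact. Suppose some jointly Gaussian variables have covariances $O(n^{-\delta})$ with all the $U(x)$, $x\in\mathcal T$. Then the conditioning changes their means and covariances by $O(n^{-\delta})$.

Put $Z_j(x)=Z(U(x),U(x^j))$ and $\xi_{x,j}=\langle\hat c,Z_j(x)\rangle$. By (2), the event in the second point reads $\xi_{x,j}\le z_x$ whenever $x^j\notin\mathcal T$. Call $j$ *fresh* for $x$ if it is not the direction of an edge of the tree containing $x$.

*Fresh directions.* Let $j,j'$ be fresh, let $x,y$ be in the same tree, and let $d=d(x,y)$. Then $d(x^j,y)=d+1$, and $d(x^j,y^{j'})$ equals $d$ if $j=j'$ and $d+2$ otherwise. Hence, up to $O(n^{-\delta})$,
$$\operatorname{Cov}(Z_j(x),U(y))=0,\qquad\operatorname{Cov}(Z_j(x),Z_{j'}(y))=\mathbf 1_{j=j'}R^d .$$
Covariances between the two trees are $O(n^{-\delta})$. After conditioning, the $\xi_{x,j}$ thus have means $O(n^{-\delta})$ and variances $1+O(n^{-\delta})$. Their correlations are $O(n^{-\delta})$, except for $O(\lambda^2n)$ pairs, whose correlations are at most $\bar\rho+o(1)$ in absolute value.

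The normal comparison inequality [9, Section 4.2] states that standard normal variables with correlations $\Lambda_{ij}$ satisfy
$$\Big|\mathbb P(\xi_i\le z_i\ \forall i)-\prod_i\Phi(z_i)\Big|\le\frac1{2\pi}\sum_{i<j}\frac{|\Lambda_{ij}|}{\sqrt{1-\Lambda_{ij}^2}}\exp\Big(-\frac{z_i^2+z_j^2}{2(1+|\Lambda_{ij}|)}\Big).$$
Since $e^{-z_0^2}=n^{-2}\ell^{O(1)}$, the right side is here at most $O(n^{-\delta})+n^{1-2/(1+\bar\rho)+o(1)}=O(n^{-\delta})$. Standardizing the variables, and replacing the number of fresh directions by $n$, changes the product by $O(n^{-\delta})$.

*Other directions.* Let $j$ be the direction of the edge $\{x',x''\}$, with $x'$ on the same side as $x$, and let $d=d(x,x')\ge1$. Up to $O(n^{-\delta})$, the covariance of $Z_j(x)$ with $U(y)$ is zero for $y$ on the side of $x'$, and is $\Sigma R^{d+d(x'',y)}$ for $y$ on the other side. So $Z_j(x)-R^dZ_j(x')$ has covariances $O(n^{-\delta})$ with all the states on $\mathcal T$.

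The conditional mean of $\xi_{x,j}$ is therefore at most $2\bar\rho b/(1+\bar\rho)+o(1)$, and its conditional variance is at most $1+o(1)$. It exceeds $z_0$ with probability $O(n^{-\delta})$. There are $O(\lambda^2)$ such variables, and the second point follows.

For the third point, all conditional correlations are at most some $\eta=O(n^{-\delta})$, with $\eta>0$. By Slepian's inequality [9, Section 4.2], raising them to $\eta$ can only increase the probability. The variables then read $\sqrt\eta\,\xi+\sqrt{1-\eta}\,\xi_j$ with independent standard normal $\xi,\xi_j$. The probability is at most $\mathbb P(\xi<-\ell)+\Phi(z_0+O(n^{-\delta}))^n$. □

### 4.2. Number of local optima.

Set $N_0=|E|\,\Gamma(\kappa+1)\bar\Phi(b\sqrt\kappa)$. By Mills' ratio, $N_0$ is equivalent to the expression in Theorem 3.1(1).

*Proof of Theorem 3.1(1).* The point $x$ is a local optimum exactly when the event of Lemma 4.1 holds with $\mathcal T=\{x\}$ and $z_x=Y$, where $Y=\langle c,(I-R)U(x)\rangle/\tau$. Under $\varphi$, $Y$ is normal with variance $1/\kappa$.

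By the third point of the lemma, the optima with $Y<z_0$ or $|U(x)|>\ell$ have expected number $o(N_0)$. Let $N'$ count the others. Since $\bar\Phi(z_0\sqrt\kappa)\le\ell^{C}\bar\Phi(b\sqrt\kappa)$, the first two points of the lemma give
$$\mathbb EN'=(1+o(1))|E|\,\mathbb E\bar\Phi(\zeta\sqrt\kappa)+o(N_0).$$

The ratio $\bar\Phi(\zeta\sqrt\kappa)/\bar\Phi(b\sqrt\kappa)$ converges in law to $e^{-\kappa G}$, with $G$ Gumbel, and $\mathbb Ee^{-\kappa G}=\Gamma(\kappa+1)$. The ratio is uniformly integrable: since $\kappa\ge1$ it is at most $C(1+n\bar\Phi(\zeta))^\kappa$, and $\mathbb P(n\bar\Phi(\zeta)>t)\le e^{-t}$. Hence $\mathbb EN'\sim N_0$.

The lemma applied to two separated points gives $\mathbb EN'^2\sim N_0^2$, the other pairs being negligible. Chebyshev's inequality completes the proof. □

### 4.3. The basin of a random point.

We compare the ascent with the *ideal chain*
$$U_{t+1}=RU_t+\Sigma(\zeta_t\hat c+Z_t^\perp).\tag{3}$$
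Here $U_0$ has density $\varphi$, the $\zeta_t$ are copies of $\zeta$, the $Z_t^\perp$ are standard Gaussian in $\hat c^\perp$, and all these variables are independent. The transition density is $n\,p(u,u')\Phi(\langle\hat c,Z(u,u')\rangle)^{n-1}$.

Let $\bar u=(I-R)^{-1}\Sigma\hat c$ and $\bar u_t=b(I-R^t)\bar u$. Then $\bar u_{t+1}=R\bar u_t+b\Sigma\hat c$, the norms $|\bar u_t|$ are nondecreasing, and
$$|\bar u|^2=\tau^{-2}\sum_kc_k^2(1+\rho_k)^2=\kappa^*.$$

Call a sequence of states $(u_0,\dots,u_T)$ *good* if:

- $T\le\lambda$, $|u_0|\le\lambda$, and $\langle c,u_t\rangle$ is increasing;
- for $t<T$, $|Z(u_t,u_{t+1})-b\hat c|\le\lambda$ and $\langle\hat c,Z(u_t,u_{t+1})\rangle\ge z_0$;
- $\langle c,(I-R)u_T\rangle\ge\tau z_0$.

By induction, a good sequence satisfies $|u_t-\bar u_t|\le C_0\lambda$ with $C_0=1/(1-\bar\rho)$. The last condition then gives $b(1-\langle\hat c,R^T\hat c\rangle)\ge z_0-O(\lambda)$. Since $\hat c$ has positive coordinates, $b\|R^T\|=O(\lambda)$, and so
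$$|u_T-b\bar u|=O(\lambda).\tag{4}$$
Call a starting point *good* if its ascent is a generic path with a good sequence of states.

PROPOSITION 4.2. *Uniformly in $x_0\in E$, the point $x_0$ is good with probability $1-o(1)$.*

*Proof.* *Step 1. The ideal chain.* Let $T$ be the first $t$ with $\langle c,U_{t+1}\rangle<\langle c,U_t\rangle$, that is, with $\tau\zeta_t<\langle c,(I-R)U_t\rangle$. With probability $1-o(1)$ we have $|U_0|\le\lambda$, and for all $t\le\lambda$ we have $\zeta_t\ge z_0$ and $|(\zeta_t-b)\hat c+Z_t^\perp|\le\lambda$. To see that $(U_0,\dots,U_T)$ is good, it remains to bound $T$.

Let $L=\lfloor\sqrt\lambda\rfloor$. For $1\le i\le L$, write $\langle c,U_{iL}\rangle=Y_i+\langle c,R^LU_{(i-1)L}\rangle$. The $Y_i$ are independent and identically distributed. Their density is at most $Cb$, because each contains an independent term $\tau\zeta$. On the above event the remainders are $O(\bar\rho^Lb)$, and two of the $Y_i$ are this close with probability $O(L^2b^2\bar\rho^L)=o(1)$. Hence $\mathbb P(T\ge L^2)\le1/L!+o(1)$.

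*Step 2. Comparison.* Fix a generic path $x_0,\dots,x_T$ and good states on it. The ascent follows this path and stops at $x_T$ exactly when the event of Lemma 4.1(2) holds with
$$z_{x_t}=\langle\hat c,Z(u_t,u_{t+1})\rangle\quad(t<T),\qquad z_{x_T}=\langle c,(I-R)u_T\rangle/\tau .$$
The lemma applies, since $|Z(u_t,u_{t+1})|\le b+\lambda$, and (2) together with the monotonicity of $|\bar u_t|$ gives $|Z(u_{t+1},u_t)|^2\le b^2+O(\lambda b)$.

There are $(1+o(1))n^T$ generic paths of length $T$. Summing over them and over $T$, the main terms add up to $1+o(1)$ times the probability that the stopped ideal chain is good. The error terms add up to $o(1)$, because
$$\sum_{T\le\lambda}n^T\int_{\rm good}\varphi(u_0)\prod_{t<T}p(u_t,u_{t+1})\le\sum_{T\le\lambda}\ell^{2T}=e^{O(\lambda\ln\ell)}.\tag{5}$$
This proves the proposition. □

*Proof of Theorem 3.1(2).* By Proposition 4.2, the good points form a proportion $1-o(1)$ of $E$, in probability. Note that $\lambda b=O(\ell^{3/5})$.

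*Lower bound.* A given point has a state satisfying (4) with probability at most $n^{-\kappa^*}e^{O(\lambda b)}$. By Markov's inequality, with probability $1-o(1)$ the good points lie in at most $|E|n^{-\kappa^*}\exp(\ell^{7/10})$ basins. Those of these basins that are smaller than $n^{\kappa^*}\exp(-\ell^{9/10})$ cover $o(|E|)$ points.

*Upper bound.* Let $\Delta_t=(|\bar u_{t+1}|^2-|\bar u_t|^2)/2\ge0$. Let $F_t(v)$ be the number of neighbors of $v$ whose state is within $C_0\lambda$ of $\bar u_t$. If $u$ and $u'$ are within $C_0\lambda$ of $\bar u_t$ and $\bar u_{t+1}$, then (2) gives $|Z(u',u)|^2=b^2-2\Delta_t+O(\lambda b)$. Therefore
$$n\int_{|u-\bar u_t|\le C_0\lambda}p(u',u)\,du\le e^{\Delta_t+O(\lambda b)}.\tag{6}$$

Call a good point *regular* if its ascent satisfies $F_t(x_{t+1})\le\exp(\Delta_t+\ell^{4/5})$ for all $t<T$. At most $\lambda$ neighbors of $x_{t+1}$ lie in directions used by the path. Each other neighbor forms a generic tree together with the path. By Lemma 4.1(1), (5) and (6), the expected contribution of these neighbors to $F_t(x_{t+1})$, on the event that $x_0$ is good and $T>t$, is at most $e^{\Delta_t+O(\lambda b)}$. Markov's inequality and a union bound over $t$ show that $x_0$ is regular with probability $1-o(1)$.

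We now count regular ascents backwards from their endpoint. Since $\sum_t\Delta_t\le\kappa^*\ell$, the number of regular points in any basin is at most
$$\sum_{T\le\lambda}\prod_{t<T}\exp(\Delta_t+\ell^{4/5})\le(\lambda+1)\,n^{\kappa^*}\exp(\ell^{9/10}).$$
In a basin larger than $n^{\kappa^*}\exp(2\ell^{9/10})$, more than half of the points are thus irregular. Such basins cover $o(|E|)$ points, in probability. □

### 4.4. Exponential correlations: the limit law.

From now until the end of Section 4, $f$ is $\rho$-exponential and $\sigma=\sqrt{1-\rho^2}$. If two values $u,u'$ have heights $h,h'$, then
$$Z(u,u')=b+(h'-\rho h)/b.\tag{7}$$
Uniformly on compact sets, the density of $H(x)$ is $(1+o(1))\,\nu(h)N_0/|E|$, where
$$\nu(h)=\frac{1+\rho}{\Gamma(\kappa+1)}\,e^{-(1+\rho)h}.$$

**Construction of $(H,W)$.** Let $\mathcal G$ be the following random tree. The height $H$ of its root has density $\nu(h)\exp(-e^{-(1-\rho)h})$. Each vertex of height $h$ independently has children whose heights form a Poisson process of intensity $\mathcal K(h,h')dh'$, where
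$$\mathcal K(h,h')=e^{\rho h-h'}\exp(-e^{\rho h'-h})\,\mathbf 1_{h'<h}.$$

Let $(G_t)_{t\in\mathbb Z}$ be independent Gumbel variables. Put
$$X_t=-\theta\rho^t+\sum_{j\ge0}\rho^jG_{t-j}$$
if $\rho>0$, and $X_t=G_t$ if $\rho=0$. In both cases $X_t=\rho X_{t-1}+G_t$. For $i\ge0$, let $g_i$ be the density of $X_{-i}$, and set
$$w_i=g_i/\nu,\qquad W_i=\sum_{v\in\mathcal G}w_i(\text{height of }v).$$
We shall prove that $W_i$ converges almost surely and in $L^1$. Its limit is $W$.

For $h'<h$ we have the identity
$$\nu(h)\mathcal K(h,h')=\nu(h')g(h-\rho h').\tag{8}$$
Summing over generations gives
$$\mathbb E[W_i\mid H=h]=q_i(h)/\nu(h),\tag{9}$$
where $q_i(h)dh$ is the expected number of times $t\ge-i$ such that $X_{-i}<\dots<X_t$ and $X_t\in dh$. From height $h$ the next step is downwards with probability $\exp(-e^{-(1-\rho)h})$. This probability increases with $h$, so an increasing run ends almost surely. Hence $\mathbb EW_i=1$.

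**The bulk of the ascent.** Let $\pi_t$ be the image of the uniform probability on $E$ under $S^t$. Let $\psi_t$ be the density of the ideal variable $U_t$ of (3) relative to the standard Gaussian law, set to zero outside $[-\ell,\ell]$. Define
$$\pi'_t(v)=\psi_t(f(v))/|E|,\qquad D_t=\rho^tb^2/(1-\rho).$$
By (7), the height of $U_t$ is
$$H_t=-D_t+\rho^tbU_0/\sigma+\sum_{j<t}\rho^j\,b(\zeta_{t-1-j}-b).\tag{10}$$
The next proposition says that, until the last few steps, the mass carried by a point is essentially a function of its fitness.

PROPOSITION 4.3. *There is a constant $D$ such that, for $t\ge1$ with $D_{t-1}\ge D$,*
$$\mathbb E\|\pi_t-\pi_t'\|_1\le CD_{t-1}^{-1/6}+O(n^{-\delta}).$$

*Proof.* The map $S_*$, which sends a measure to its image under $S$, does not increase the $\ell^1$ norm. The $D_t$ decrease geometrically, only $O(\ln\ell)$ steps are concerned, and $\mathbb E\|\pi_0-\pi_0'\|_1=O(n^{-\delta})$. It is therefore enough to prove that, when $D_t\ge D$,
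$$\mathbb E\|S_*\pi'_t-\pi'_{t+1}\|_1\le CD_t^{-1/6}+O(n^{-\delta}).\tag{11}$$

*Step 1. A window.* Let $\eta=D_t^{2/3}$. Let $\mathcal J$ be the set of pairs $(u,u')$ with $Z(u,u')\ge z_0$ whose heights satisfy $|h+D_t|\le\eta$ and $|h'-\rho h|\le\eta$. By (10), $\mathbb E|H_t+D_t|\le C(1+\rho^tb)\le CD_t^{1/2}$. Thus
$$\mathbb P((U_t,U_{t+1})\notin\mathcal J)\le CD_t^{-1/6}+O(n^{-\delta}).$$
On $\mathcal J$ we have $u'-u=(\sigma/b)((1-\rho)D_t+O(\eta))$ and $u+u'\ge\delta b$. If $D$ is large enough, it follows that
$$u'>u,\qquad u'^2-u^2\ge\delta D_t.\tag{12}$$
By (2), we also get $|Z(u',u)|\le|Z(u,u')|\le b+O(b^{1/3})$.

*Step 2. The mass arriving at a point.* For $v\in E$ put
$$Y=\sum_{y:\,S(y)=v,\ y\ne v}\psi_t(f(y))\,\mathbf 1_{\mathcal J}(f(y),f(v)),$$
and define
$$\chi(u')=n\int\mathbf 1_{\mathcal J}(u,u')\,\psi_t(u)\,p(u',u)\,\Phi(Z(u,u'))^n\,du .$$
Let $\bar\chi$ be the same integral without the factor $\Phi^n$. By the reversibility in (2) and by Step 1,
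$$\chi\le\psi_{t+1},\qquad\int\chi\varphi\ge1-CD_t^{-1/6}-O(n^{-\delta}),\qquad\int\bar\chi\varphi\le\ell^2.\tag{13}$$

Let $\psi^*(u')=\sup_u\psi_t(u)\mathbf 1_{\mathcal J}(u,u')$. We apply Lemma 4.1 to the trees formed by $v$ and one or two of its neighbors, with $z_v=\infty$. Conditionally on $f(v)=u'$, this gives
$$\mathbb E[Y\mid u']=\chi+O(n^{-\delta})\bar\chi,\qquad\mathbb E[Y^2\mid u']\le\chi^2+O(n^{-\delta})\bar\chi^2+\psi^*\,\mathbb E[Y\mid u'].$$
The last term bounds the diagonal of the double sum. By the Cauchy–Schwarz inequality,
$$\mathbb E|Y-\chi(f(v))|\le C\Big(\int\psi^*\varphi\Big)^{1/2}+O(n^{-\delta}).$$
Now $\psi_t(u)\le Cb/\varphi(u)$, and on $\mathcal J$ the value $u'$ ranges over an interval of length $O(\eta/b)$. By (12), $\int\psi^*\varphi\le C\eta e^{-\delta D_t}$.

*Step 3. Conclusion.* We have $Y\le|E|\,S_*\pi'_t(v)$ and $\chi\le\psi_{t+1}$. Both $S_*\pi'_t$ and $\pi'_{t+1}$ have expected total mass at most $1+O(n^{-\delta})$. By (13), the mass lost in each of these two inequalities is at most $CD_t^{-1/6}+O(n^{-\delta})$. Together with Step 2, this proves (11). □

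**The end of the ascent.** For a local optimum $m$ and $L>0$, put
$$W_i^L(m)=\sum_{v\in B(m)}w_i(H(v))\mathbf 1_{|H(v)|\le L}.$$
Let $W_i^L$ be the corresponding sum over $\mathcal G$.

PROPOSITION 4.4. *For fixed $i,i',L$, the empirical law of $(H(m),W_i^L(m),W_{i'}^L(m))$ over the local optima converges weakly, in probability, to the law of $(H,W_i^L,W_{i'}^L)$.*

*Proof.* Fix $L'\ge L$, and consider the subgraph of the cube induced by the points of height at least $-L'$. We compare it with the branching tree whose root has intensity $\nu(h)dh$ on $[-L',\infty)$, and in which a vertex of height $h$ has Poisson offspring of intensity $e^{\rho h-h'}dh'$ on $[-L',\infty)$.

Fix a radius, a finite rooted tree of at most that depth, and a bounded Borel set of heights for its vertices. Count the points whose ball in the subgraph is a generic copy of this tree, with heights in that set. We compute the mean of this count with Lemma 4.1 and (7):

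- each edge contributes $(1+o(1))n$ choices of direction, and hence the factor $n\varphi(b+(h'-\rho h)/b)/b\to e^{\rho h-h'}$;
- each vertex of height $h$ in the interior of the ball must have no further neighbor above $-L'$, which contributes $\exp(-e^{\rho h+L'})$ in the limit.

After division by the number of symmetries, these are the weights of the branching tree. The lemma for two separated trees shows that the variance of the count is $o(N_0^2)$. So the count divided by $N_0$ converges in probability. The limiting weights add up to $\int_{-L'}^\infty\nu$, which is also the limit of the expected size of the subgraph divided by $N_0$. All other balls are therefore negligible.

Above height $-L'$, the map $S$ is determined by the subgraph. In the branching tree, a root of height $h$ is a local optimum with probability $\exp(-e^{-(1-\rho)h})$. A vertex of height $h'$ moves to its parent of height $h>h'$ exactly when none of its offspring exceeds $h$. This has probability $\exp(-e^{\rho h'-h})$, and is independent of its offspring below $h'$. By Poisson thinning, the basin of the root is $\mathcal G$ cut at height $-L'$.

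Given the root height $h$, this cut tree has expected size at most $\exp((h+L')e^{\rho h+L'})$. It is thus finite, and is determined by a ball of large radius with probability close to 1. We conclude by using $N/N_0\to1$ and letting $L'\to\infty$. □

*Proof of the convergence in Theorem 3.2(1).* Take $t=t_n-i$ if $\rho>0$, and $t=1$ if $\rho=0$. By (10), $H_t$ converges in law to $X_{-i}$. The convergence holds in total variation, since the term $j=0$ is independent of the others and converges in total variation to a law with a density. Consequently
$$\limsup_n\mathbb E\sum_v\big|\pi'_t(v)-N_0^{-1}w_i(H(v))\mathbf 1_{|H(v)|\le L}\big|\le\int_{|h|>L}g_i .$$

For every $t$ we have $\alpha(m)=\pi_t(B(m))$. For $i$ large, Proposition 4.3 then yields
$$\limsup_n\mathbb E\,\frac1{N_0}\sum_m\big|N_0\alpha(m)-W_i^L(m)\big|\le C\rho^{i/6}+\int_{|h|>L}g_i.\tag{14}$$

Apply (14) to $i$ and $i+1$, use Proposition 4.4 and Fatou's lemma, and let $L\to\infty$. This gives $\mathbb E|W_{i+1}-W_i|\le C\rho^{i/6}$. So $W_i\to W$ almost surely and in $L^1$, and $\mathbb EW=1$. Finally, (14) and Proposition 4.4 give the convergence of the empirical law, on letting $n$, then $L$, then $i$ tend to infinity. □

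### 4.5. Shape of the limit law.

Statements conditional on $H=h$ are understood for almost every $h$.

*Proof of Theorem 3.2(2), and of $W>0$ when $\rho>0$.*

*Step 1. The mean.* Since $\mathbb Ee^{tG_0}=\Gamma(1-t)$ for $t<1$, the series $Q=\sum_{j\ge0}\rho^jG_{-j}$ satisfies $\mathbb Ee^{\rho|Q|}<\infty$ and $\mathbb Ee^{-Q}<\infty$. As $g(h)\le Ce^{-|h|}$, we obtain $g_i(h)\le C\exp(-|h+\theta\rho^{-i}|)$.

Since $g\le1$, the density of going from $h'$ to $h$ in $j\ge1$ increasing steps is at most $(h-h')^{j-1}/(j-1)!$. These bounds add up to $e^{h-h'}$. Treating the times $t\le0$ and $t>0$ separately, we get
$$q_i(h)\le C\sum_{j\ge0}\exp(-|h+\theta\rho^{-j}|)+Ce^h.\tag{15}$$
The right side is bounded on $h\le0$.

The contribution of a given time $t$ to $q_i$ decreases with $i$, as soon as $i\ge-t$. By dominated convergence, $q_i$ tends to a function $q$ such that
$$q(h)=\int_{-\infty}^hq(h')g(h-\rho h')dh',\qquad\mathbb E[W\mid H=h]=q(h)/\nu(h).\tag{16}$$
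The probability that $X$ is increasing at all times up to $-j$ tends to 1 as $j\to\infty$. Hence there is $L$ such that, for all large $j$,
$$\int_{|h+\theta\rho^{-j}|\le L}q(h)\,dh\ge\tfrac12.\tag{17}$$

*Step 2. Higher moments.* Let $M_k(h)=\mathbb E[W_i^k\mid H=h]$. We claim that, uniformly in $i$,
$$M_k(h)\le C_ke^{\min(k,2)(1+\rho)h}\quad(h\le0),\qquad M_k(h)\le C_ke^{k\rho h}\quad(h\ge0).\tag{18}$$
We proceed by induction on $k$, and view $\mathcal K$ as an integral operator. For $k\ge2$, the $k$-th conditional cumulant of $W_i$ is $\mathcal KM_k$. Thus $M_k=\mathcal KM_k+P_k$, where $P_1=w_i$. For $k\ge2$, $P_k$ is a sum of products of at least two lower cumulants, of total order $k$. Each cumulant is at most the corresponding moment. So for $k\ge2$ the induction hypothesis gives $P_k\le Ce^{2(1+\rho)h}$ on $h\le0$ and $P_k\le Ce^{k\rho h}$ on $h\ge0$. The latter bound also holds for $k=1$.

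On $h\le0$, the case $k=1$ of (18) follows from (9) and (15). For $k\ge2$, truncating the tree at finite depth shows that $M_k\le\sum_{j\ge0}\mathcal K^jP_k$. By (8) and Step 1, the kernel of $\sum_{j\ge1}\mathcal K^j$ is at most $e^{(2+\rho)(h-h')}$. Integrating against $P_k$ proves the first bound in (18). It also shows that $M_k$ is locally bounded.

On $h\ge0$, put $Y(h)=\int_{-\infty}^he^{-h'}M_k(h')dh'$. Then $Y(0)\le C$ and $\mathcal KM_k\le e^{\rho h}Y$, so that
$$Y'\le e^{-(1-\rho)h}Y+Ce^{(k\rho-1)h}.$$
By Gronwall's lemma, $Y(h)\le C(1+\int_0^he^{(k\rho-1)h'}dh')$. This is bounded for $k=1$, and is $o(e^{(k-1)\rho h})$ for $k\ge2$. This proves (18). It also shows that the conditional variance $\mathcal KM_2$ is $o(e^{2\rho h})$, uniformly in $i$. These bounds pass to $W$ by Fatou's lemma and the convergence of the means.

*Step 3. High optima.* By (16) and monotone convergence,
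$$e^{-\rho h}\mathbb E[W\mid H=h]\longrightarrow A=\frac{\Gamma(\kappa+1)}{1+\rho}\int e^{\rho h'}q(h')dh'.$$
The constant $A$ is positive by (17) and finite by (18). With the variance bound, this gives $e^{-\rho h}W\to A$ in probability.

To obtain the tail, we integrate $\mathbb P(W>w\mid H=h)$ against the density of $H$. Fix $k>1+1/\rho$. By (18), the range $h\le0$ contributes $O(w^{-k})$. On $h\ge0$, substitute $h=\rho^{-1}\ln w+t$ and multiply by $w^{1+1/\rho}$. The integrand is then at most $Ce^{-(1+\rho)t}\min(1,e^{k\rho t})$, and it converges almost everywhere to $\nu(t)\mathbf 1_{Ae^{\rho t}>1}$. Dominated convergence gives the stated equivalent.

*Step 4. Positivity.* For $h'\le0$, the Cauchy–Schwarz inequality, (16) and (18) give $\mathbb P(W>0\mid H=h')\ge\delta q(h')^2$. By (17),
$$\int\mathcal K(h,h')\,\mathbb P(W>0\mid H=h')\,dh'=\infty .$$
So the root almost surely has a child whose subtree has a positive limit, and $W>0$.

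*Step 5. The phase.* By (16), the law of $(H,W)$ determines $q$. Suppose that $\theta'/\theta$ is not a power of $\rho$. By (15), the function $q$ attached to $\theta'$ has mass tending to zero in the windows of (17). The two laws therefore differ. □

*Proof of Theorem 3.2(3), and of $W>0$ when $\rho=0$.* Label a vertex of height $h$ by $u=\exp(-e^{-h})=w_0(h)$. The label of the root is uniform on $(0,1)$. The children of a vertex labeled $u$ have intensity $u\,dv/v$ on $(0,u)$. The variable $W$ is the sum of all labels, so it is positive.

The exponential formula for Poisson processes gives $\mathbb E[e^{-\xi W}\mid u]=e^{-uy(u)}$, with
$$y(u)=\xi+\int_0^u(1-e^{-vy(v)})\,dv/v .$$
The first two conditional moments satisfy
$$M_1(u)=u+u\int_0^uM_1(v)\frac{dv}v,\qquad M_2(u)=M_1(u)^2+u\int_0^uM_2(v)\frac{dv}v .$$
They are the minimal nonnegative solutions, namely $M_1=ue^u$ and $M_2=(2u^2-u)e^{2u}+ue^u$. Hence $\mathbb EW^2=(e^2+1)/4$. Finally $W\ge u$, and $\mathbb E[W/u\mid u]\to1$ as $u\to0$. This gives $\mathbb P(W\le w)\sim w$. □

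## 5. Inverse problem.

### 5.1. Formulation of the problem.

We run steepest ascent from $M$ independent uniform points. Let $\beta_j$ be the number of optima reached exactly $j$ times, and let $\bar N=\sum_{j\ge1}\beta_j$. Given a shape parameter $\gamma$, the estimator of [6] is $\hat N=M/r$, where $r$ solves
$$\frac{\bar N}M=\frac{1-(1+r/\gamma)^{-\gamma}}r.\tag{19}$$
Its justification in [6] concerns the regime $M=\lfloor aN\rfloor$, with $a>0$ fixed.

### 5.2. Analysis.

COROLLARY 5.1. *For a rugged Gaussian landscape, the following limits hold in probability.*

*1. Let $\varepsilon>0$. If $1\le M\le2^nn^{-\kappa^*-\varepsilon}$, then $\bar N/M\to1$. If $M\ge2^nn^{-\kappa^*+\varepsilon}$, then $\bar N/M\to0$.*

*2. Suppose $r_2>r_1^2$. Then the empirical law of the $N\alpha_j$ converges to the point mass at zero. For $M=\lfloor aN\rfloor$ we have $\bar N/N\to0$. Moreover $\hat N/N\to0$ for any choice of $\gamma$ that is bounded away from zero.*

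*3. Suppose $r_2=r_1^2$ and $M=\lfloor aN\rfloor$. Along the sequences of Theorem 3.2, for each $j\ge0$,*
$$\frac{\beta_j}N\longrightarrow\mathbb E\Big[e^{-aW}\frac{(aW)^j}{j!}\Big].$$
*The limiting proportion $\mathbb Ee^{-aW}$ of undetected optima tends to zero as $a\to\infty$.*

*Proof.* Call the basins of Theorem 3.1(2) typical. All but $o(M)$ starting points fall in typical basins. In the first case of the first point, such a starting point shares its basin with another one with probability at most $n^{-\varepsilon+o(1)}$. In the second case there are only $o(M)$ typical basins. This proves the first point.

If $r_2>r_1^2$, then by (1) there are $o(N)$ typical basins, and the other basins have total relative size $o(1)$. This gives the limit of the empirical law. The first point gives $\bar N/M\to0$. The right side of (19) is positive, decreasing in $r$ and increasing in $\gamma$. So $r\to\infty$ and $\hat N=o(N)$.

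For the third point, $\mathbb E[\beta_j\mid f]=\sum_i\mathbb P(\mathrm{Bin}(M,\alpha_i)=j)$. The Poisson approximation and Theorem 3.2 give the limit of this conditional mean divided by $N$. Changing one starting point changes $\beta_j$ by at most 2, so the conditional variance is $O(M)$. The last assertion holds because $W>0$. □

In the second case the data give no sign of failure through repetitions: almost every restart returns an optimum that has already been seen, while almost every optimum has not been seen.

### 5.3. Estimator of the number of local maxima.

Within the present class, $N$ can be estimated without any ascent. Draw $\lceil\ell^3\rceil$ independent uniform points $x$. Estimate $r_1$ and $r_2$ by the averages of $f(x)f(x^1)$ and $f(x^1)f(x^2)$.

With probability $1-o(1)$ the sampled triples are pairwise separated. The errors are then $O(\ell^{-3/2})$ in probability. The logarithm of the expression in Theorem 3.1(1) has derivative $O(\ell)$ in $\kappa$. Substituting the estimates therefore gives $N$ up to a factor $1+o(1)$.

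By (1), the same two numbers estimate $\kappa^*-\kappa$. They can thus be used to check in advance whether restarts will be representative.

## 6. Examples.

### 6.1. Standard landscapes.

*House-of-Cards and AR(1).* These have covariance exactly $\rho^{d(x,y)}$, with $\rho=0$ for the former. Basins depend only on the ordering of the values. So the law of $W$ for $\rho=0$ applies to independent values with any common continuous distribution.

This law is close to the exponential law of the "random configuration" of [6]. Both satisfy $\mathbb P(W\le w)\sim w$ at the origin, and their variances are about $1.097$ and $1$.

*NK model.* Let $f(x)=n^{-1/2}\sum_{i=1}^nF_i(x|_{A_i})$. The tables $F_i$ have independent standard normal entries, and $A_i$ consists of $i$ and $K$ other positions, chosen uniformly and independently for each $i$. Suppose $K/n=1-\rho+O(n^{-\delta})$.

Given the $A_i$, the covariance of $f(x)$ and $f(y)$ is the proportion of the $A_i$ that avoid all the bits where $x$ and $y$ differ. For $d(x,y)\le\ell$, its mean is $\rho^{d(x,y)}+O(n^{-\delta})$. Hoeffding's inequality and a union bound over at most $(n+1)^\ell$ sets of bits show that all these covariances are within $n^{-1/3}$ of their means, with probability $1-o(1)$. The covariance is nonzero for at most a proportion $n2^{-K-1}$ of all pairs. Definition 2.1 therefore holds for all but a vanishing proportion of the choices of the $A_i$.

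*The $p$-spin model.* Let $f$ be the normalized sum of all Walsh functions of degree $p$, with independent standard normal coefficients. Suppose $p/n=(1-\rho)/2+O(n^{-\delta})$. Comparing sampling with and without replacement, the covariance at distance $d\le\ell$ is $(1-2p/n)^d+O(d^2/n)$. By Parseval's identity its mean square over all pairs is $\binom np^{-1}$. Definition 2.1 follows.

### 6.2. Noisy landscapes.

Add independent Gaussian noise, of any fixed positive variance, to one of these landscapes with $\rho>0$. The result has $r_2>r_1^2$, so Corollary 5.1(2) applies.

For instance, take $\rho=4/5$ and let the noise carry half of the variance. Then $\kappa=17/13$ and $\kappa^*=53/17$. Almost all of the search space drains into a fraction $n^{-400/221+o(1)}$, roughly $n^{-1.81}$, of the local optima.

### 6.3. Discussion.

In the class studied here, a nondegenerate law of normalized basin sizes exists only when the correlation is exactly exponential. In that case the Gamma family of [6] should be replaced by the laws of Theorem 3.2. In all other cases, the repetitions among restarts set in at the scale $2^nn^{-\kappa^*}$ rather than at the scale $N$.

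Several questions remain open. Our results are asymptotic, and we make no claim about their accuracy for small $n$. They do not cover non-Gaussian NK tables, the first improvement rule, or correlation lengths that grow with $n$, as in NK landscapes with $K=o(n)$. They describe all but a vanishing proportion of the optima or of the points, so they do not give the number of restarts needed to detect every optimum. Finally, we have shown that the phase affects the joint law of height and size, but not that it affects the law of the size alone.
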